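\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\cL}{\mathcal{L}}

\title{Distributed Formation Control under Hard Constraints on Energy and Time: A Short Proof and a Corrected Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Jia, Chen, Xiang, Lan and Feng (arXiv:2006.12696) on formation control of double integrators over a connected undirected graph. That theorem asserts that a distributed law is globally optimal, and that it meets an energy budget and a deadline under two explicit conditions. Short proofs of the optimality assertion and the energy bound are given, with the original constants and on the whole original parameter range. Both follow from one completed square, and the energy bound is shown to cover all agents together. The deadline assertion is false for every admissible graph and choice of parameters, so the theorem cannot be proved as printed. It is replaced by a valid condition whose leading coefficient is the smallest possible among those that do not depend on the graph. A five-agent example compares the two conditions.
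\end{abstract}

\section{Introduction}

The question considered here is whether battery-powered agents, each using relative measurements of its neighbors, can reach a formation before a deadline without running out of energy. For double integrators on a connected undirected graph, Jia, Chen, Xiang, Lan and Feng \cite[Theorem~1]{jia} proposed an answer in three parts: an optimal distributed law, a sufficient initial energy, and a sufficient termination time. Their argument passes through a modal decomposition, a variational calculation, the limit of a differential Riccati equation, and estimates of closed-loop eigenvalues and matrix exponentials. All references to \cite{jia} are to its arXiv version.

Linear quadratic regulators for networks generally need all-to-all communication \cite{cao}. A known remedy is to adapt the cost to the graph, so that a single-agent Riccati equation solves the global problem. This is done in the inverse optimal design of Hengster-Movric and Lewis \cite{movric}, in the edge-based design of Nguyen \cite{nguyen}, and in the network approximation method of Chen and Chen \cite{chen}, on which \cite{jia} builds. The optimality proof below combines their idea with the classical completion of squares \cite{willems}. The use of a weighted sum of position and velocity errors as a coordinate is also standard \cite{slotine}. These works are credited for their ideas, and none of their results is needed in the proofs.

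This paper makes three contributions. Firstly, the optimality assertion and the energy bound of \cite{jia} are derived from a single identity, without any of the four steps listed above. The key observation is that the optimal cost-to-go bounds both the energy still to be spent and, up to a constant, the present power. Secondly, the time condition of \cite{jia} is shown to be insufficient. \emph{The theorem of \cite{jia} is therefore false as printed, and what is proved here is that theorem with its time condition replaced} and with positive initial energy levels. Thirdly, the leading coefficient of the replacement is shown to be optimal among graph-independent coefficients. No other proof or correction of the theorem is known to the author.

Section~\ref{sec:prel} fixes the setting, and Section~\ref{sec:main} proves the corrected theorem. Section~\ref{sec:time} disproves the original time condition and examines the sharpness of the new one. Section~\ref{sec:ex} contains an example, and Section~\ref{sec:concl} a summary.

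\section{Preliminaries and problem statement}\label{sec:prel}

\subsection{Notation}
The symbols $\|\cdot\|$, $\otimes$ and $\mathbf 1$ stand for the Euclidean norm, the Kronecker product and the all-ones vector. The extreme eigenvalues of a symmetric matrix are written $\lambda_{\min}(\cdot)$ and $\lambda_{\max}(\cdot)$. Dropping the agent index from a vector means stacking it over all agents.

\subsection{Graph theory}
The agents are the $N\ge2$ nodes of a graph with adjacency entries $a_{ij}\in\{0,1\}$ and Laplacian $\cL$.

\begin{assumption}\label{ass}
The graph is undirected and connected.
\end{assumption}

The eigenvalues of $\cL$ are then $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For $z\in\mathbb R^{Nn}$, write
\[
L=\cL\otimes I_n,\qquad \Pi=\Big(I_N-\frac1N\mathbf 1\mathbf 1^T\Big)\otimes I_n,\qquad \|z\|_L^2=z^TLz .
\]
Since $L$ is symmetric and $\Pi$ is the orthogonal projection onto its range,
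\begin{equation}\label{eq:graph}
\Pi L=L,\qquad \|z\|_L^2\ge\lambda_2\|\Pi z\|^2,\qquad \|Lz\|^2\le\lambda_N\|z\|_L^2 .
\end{equation}

\subsection{Problem statement}
Agent $i$ has position $p_i$, velocity $v_i$ and input $u_i$ in $\mathbb R^n$, and energy level $E_i$. For a given $\beta>0$, they obey
\[
\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad
\dot E_i=-\|u_i\|^2-\frac\beta2\sum_{j=1}^Na_{ij}\|v_i-v_j\|^2 .
\]
Inputs are locally square integrable. By time $t$, agent $i$ has spent $J_E^i(t)=E_i(0)-E_i(t)\ge0$, and the network has spent
\[
J_E(t)=\sum_{i=1}^NJ_E^i(t)=\int_0^t\big(\|u\|^2+\beta\|v\|_L^2\big)\,d\tau .
\]
The desired positions $p_i^d$ are constant. With $q_i=p_i-p_i^d$, the error $e_i=[q_i^T\ \ v_i^T]^T$ satisfies
\[
\dot e_i=Ae_i+Bu_i,\qquad
A=\begin{bmatrix}0&1\\0&0\end{bmatrix}\otimes I_n,\qquad
B=\begin{bmatrix}0\\1\end{bmatrix}\otimes I_n .
\]
In the notation of \cite{jia}, $e=x-x^d$ and $e_i-e_j=x_i-x_j-d_{ij}$. As trajectories are continuous, the problem posed there takes the following form.

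\begin{problem}\label{prob}
Given $T>0$ and $\varepsilon>0$, find a distributed input such that, for some $t_f\in(0,T]$ and all $i,j$,
\[
\|e_i(t_f)-e_j(t_f)\|\le\varepsilon,\qquad J_E^i(T)<E_i(0).
\]
\end{problem}

The counterexamples below use adjacent agents, so they also apply if the tolerance is imposed only along edges.

\section{Optimal formation control under energy and time constraints}\label{sec:main}

Fix $\alpha>0$ and $0<\sigma<\lambda_2$, and abbreviate
\[
s=\sqrt{\sigma\alpha},\qquad \kappa=\sqrt{\frac\alpha\sigma},\qquad
\gamma=\sqrt{1+\frac\beta\alpha+\frac2s},\qquad \delta=\frac\beta\kappa,\qquad g=s\gamma^2 .
\]
These constants satisfy
\begin{equation}\label{eq:const}
\alpha=s\kappa,\qquad g=2+s+\delta,\qquad \kappa\lambda_N\ge\kappa\lambda_2>s .
\end{equation}
The matrices of \cite{jia} are
\[
P=\frac1s\begin{bmatrix}s\gamma&1\\1&\gamma\end{bmatrix}\otimes I_n,\qquad Q=BB^T,\qquad S=PBB^TP ,
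\]
and $P$ is positive definite because $g>1$. The performance measure is $J=\int_0^\infty\ell\,dt$, where
\begin{equation}\label{eq:ell}
\ell=\|u\|^2+\beta\|v\|_L^2+\alpha V_{\cL}+\alpha^2e^T\big[(\cL^2-\sigma\cL)\otimes S\big]e,
\qquad V_{\cL}=e^T(\cL\otimes I_{2n})e .
\end{equation}
All four terms of $\ell$ are nonnegative, the last because $\sigma<\lambda_2$. The energy threshold of \cite{jia} is
\begin{equation}\label{eq:Ebar}
\bar E(T)=\frac{V_{\cL}(0)}2\Big[\lambda_N\Big(\alpha+\frac1\sigma\Big)\Big(\alpha+\beta+2\sqrt{\frac\alpha\sigma}\Big)+\beta\Big]\gamma\,\big(1-e^{-aT}\big),
\qquad a=\lambda_N\kappa\gamma .
\end{equation}
The square bracket equals $\kappa[\lambda_N\kappa\gamma^2(1+s^2)+\delta]$. Finally, let
\[
y=q+\gamma v,\qquad U=\|\Pi q\|^2+\|\Pi y\|^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\alpha,\beta>0$ and $0<\sigma<\lambda_2$. Then
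\begin{enumerate}
\item[1)] the input that minimizes $J$ is unique up to null sets and is given by the distributed law
\begin{equation}\label{eq:law}
u_i=-\alpha\sum_{j=1}^Na_{ij}B^TP(e_i-e_j),\qquad\text{that is,}\qquad u=-\kappa Ly;
\end{equation}
\item[2)] under \eqref{eq:law}, $J_E(T)\le\bar E(T)$ for every $T>0$, with strict inequality if $V_{\cL}(0)>0$;
\item[3)] the law \eqref{eq:law} solves Problem~\ref{prob} whenever the positive numbers $T$, $\varepsilon$ and $E_i(0)$ satisfy
\begin{align}
T&\ge\frac\gamma2\ln\frac{6U(0)}{\varepsilon^2},\label{eq:time}\\
E_i(0)&\ge\bar E(T),\qquad i=1,\dots,N,\label{eq:energy}
\end{align}
where $\ln0=-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The matrix $P$ satisfies
\[
A^TP+PA+I_{2n}+\frac\beta\alpha Q=\begin{bmatrix}1&\gamma\\ \gamma&\gamma^2\end{bmatrix}\otimes I_n=\sigma\alpha S .
\]
Define
\begin{equation}\label{eq:W}
W=\alpha\,e^T(\cL\otimes P)e=\frac\kappa\gamma\Big(\|y\|_L^2+(g-1)\|q\|_L^2\Big).
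\end{equation}
For an arbitrary input,
\[
\dot W=\sigma\alpha^2e^T(\cL\otimes S)e-\alpha V_{\cL}-\beta\|v\|_L^2+2\alpha u^T(\cL\otimes B^TP)e .
\]
Adding \eqref{eq:ell} completes a square:
\begin{equation}\label{eq:square}
\ell+\dot W=\|u+\alpha(\cL\otimes B^TP)e\|^2=\|u+\kappa Ly\|^2 .
\end{equation}
Suppose that $J<\infty$. Since $0\le W\le\lambda_{\max}(P)\,\ell$, the function $W$ is integrable, so $W(t_k)\to0$ along some sequence $t_k\to\infty$. Integrating \eqref{eq:square} over $[0,t_k]$ and passing to the limit gives
\[
J=W(0)+\int_0^\infty\|u+\kappa Ly\|^2dt .
\]
Under \eqref{eq:law}, the identity \eqref{eq:square} gives $\int_0^t\ell\,d\tau=W(0)-W(t)\le W(0)$, so $J$ is finite. Hence this law, and only this law, attains the minimum $W(0)$.

2) Under \eqref{eq:law}, $\dot J_E\le\ell=-\dot W$, and so $W(t)\le W(0)-J_E(t)$. Each term of the power $\dot J_E$ is in turn bounded by a multiple of $W$. By \eqref{eq:graph} and \eqref{eq:W},
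\[
\|u\|^2\le\kappa^2\lambda_N\|y\|_L^2\le aW .
\]
By $\gamma v=y-q$, the Cauchy--Schwarz inequality and \eqref{eq:const},
\[
\beta\|v\|_L^2\le\frac\beta{\gamma^2}\Big(1+\frac1{g-1}\Big)\Big(\|y\|_L^2+(g-1)\|q\|_L^2\Big)
=\frac{\delta s\gamma}{g-1}W\le\frac{\delta}{1+s}\,aW .
\]
With $\theta=1+\delta/(1+s)$, it follows that $\dot J_E\le\theta a\,(W(0)-J_E)$. Thus $e^{\theta at}(W(0)-J_E(t))$ is nondecreasing, and
\begin{equation}\label{eq:JE}
J_E(T)\le W(0)\big(1-e^{-\theta aT}\big)\le\theta\,W(0)\big(1-e^{-aT}\big).
\end{equation}
The last step holds because $\theta\ge1$ and $t\mapsto1-e^{-t}$ is concave and vanishes at $0$.

It remains to compare constants. One has $W(0)\le\kappa\gamma\rho\,V_{\cL}(0)$, where $\rho$ is the larger eigenvalue of
\[
\begin{bmatrix}s&1/\gamma\\1/\gamma&1\end{bmatrix}.
\]
This matrix has trace $1+s$ and determinant $s-s/g>s/2$. Hence $\rho<1+s$, and the smaller eigenvalue exceeds $s/(2+2s)\ge(s-s^2)/2$. Subtracting from the trace gives $2\rho<2+s+s^2$. The two bounds on $\rho$, together with $\lambda_N\kappa\gamma^2>g>1$, yield
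\[
2\theta\rho=2\rho+\frac{2\delta\rho}{1+s}<2+s+s^2+2\delta=g+s^2+\delta<\lambda_N\kappa\gamma^2(1+s^2)+\delta .
\]
Substitution into \eqref{eq:JE} gives $J_E(T)\le\bar E(T)$, strictly if $V_{\cL}(0)>0$.

3) Under \eqref{eq:law}, $\dot q=(y-q)/\gamma$ and $\dot y=(y-q)/\gamma-\kappa\gamma Ly$. By \eqref{eq:graph} and $\kappa\gamma\lambda_2>s\gamma>2/\gamma$,
\[
\dot U=\frac2\gamma\big(\|\Pi y\|^2-\|\Pi q\|^2\big)-2\kappa\gamma\|y\|_L^2\le-\frac2\gamma U .
\]
Moreover, $\|\Pi v\|^2=\|\Pi y-\Pi q\|^2/\gamma^2\le2U$, since $\gamma>1$. Subtracting the average error from every agent leaves $e_i-e_j$ unchanged, so
\[
\|e_i(t)-e_j(t)\|^2\le2\big(\|\Pi q(t)\|^2+\|\Pi v(t)\|^2\big)\le6U(0)e^{-2t/\gamma}.
\]
By \eqref{eq:time}, the tolerance is met at $t_f=T$ and at all later times. If $V_{\cL}(0)>0$, part 2) gives $J_E^i(T)\le J_E(T)<\bar E(T)\le E_i(0)$. Otherwise it gives $J_E^i(T)=0<E_i(0)$.
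\end{proof}

The law \eqref{eq:law} and the condition \eqref{eq:energy} are exactly those of \cite{jia}. Part 2) shows in addition that the energy required there of each agent suffices for the whole network. Positivity of $E_i(0)$ is necessary for Problem~\ref{prob}, and it follows from \eqref{eq:energy} unless the agents start in formation.

Part 2) also closes two gaps in the original energy argument. That argument uses $\|e^{Ft}\|\le e^{\lambda_{\max}(F)t}$ for closed-loop matrices $F$ that are not normal, where the inequality is unavailable. It then compares the energy of a Laplacian mode with the budget of an agent. Neither step occurs above.

\section{Properties of the termination time bound}\label{sec:time}

This section explains why the time condition had to be changed, and it is not needed for Theorem~\ref{thm:main}. Let $V=e^T[(I_N-\frac1N\mathbf 1\mathbf 1^T)\otimes P]e$. In place of \eqref{eq:time}, Theorem~1 of \cite{jia} assumes
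\begin{equation}\label{eq:old}
T\ge\lambda_{\min}(P)\ln\frac{V(0)}{\lambda_{\min}(P)(N-1)\varepsilon^2}.
\end{equation}

\subsection{Failure of the original condition}

\begin{theorem}\label{thm:false}
Let Assumption~\ref{ass} hold, and let $\alpha,\beta>0$ and $0<\sigma<\lambda_2$. There exist an initial state and positive numbers $T$, $\varepsilon$, $E_i(0)$ that satisfy \eqref{eq:energy} and \eqref{eq:old}, but for which \eqref{eq:law} does not solve Problem~\ref{prob}.
\end{theorem}

\begin{proof}
Label the agents so that $1$ and $2$ are adjacent, and let $z$ be a unit eigenvector of $P$ for $\lambda_{\min}(P)$. Take $e_1(0)=z$, $e_2(0)=-z$, $e_i(0)=0$ for $i>2$, and $\varepsilon^2=2/(N-1)$. Then $V(0)=2\lambda_{\min}(P)$, so every $T>0$ satisfies \eqref{eq:old}. However, $\|e_1(0)-e_2(0)\|=2>\varepsilon$. By continuity, the tolerance is violated throughout $[0,T]$ when $T$ is small. The trajectory does not depend on the $E_i(0)$, which may be chosen to satisfy \eqref{eq:energy}.
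\end{proof}

\subsection{The leading coefficient}

Changing the constant inside the logarithm does not repair \eqref{eq:old} in general. Its derivation in \cite[(33)--(35)]{jia} infers $\dot V\le-V/\lambda_{\min}(P)$ from a lower bound on $V$, at a point where an upper bound is needed. The next result limits the coefficient that any such condition can have.

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, put $\mu=\kappa\lambda_N$ and suppose that $\mu\gamma^2\ge4$. Let $c,C>0$ be such that, for every initial state and all $\varepsilon,T>0$ with
\begin{equation}\label{eq:form}
T\ge c\ln\frac{CV(0)}{\varepsilon^2},
\end{equation}
the law \eqref{eq:law} meets the tolerance at some $t_f\le T$. Then
\begin{equation}\label{eq:c}
c\ge\frac\gamma4\Big(1+\sqrt{1-\frac4{\mu\gamma^2}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $r>0$ be the smaller root of $r^2-\mu\gamma r+\mu=0$. The right-hand side of \eqref{eq:c} equals $1/(2r)$. Choose $w\ne0$ with $Lw=\lambda_Nw$. Then $q(t)=e^{-rt}w$, $v(t)=-re^{-rt}w$ is a closed-loop trajectory. Since $\|w\|_L>0$, some adjacent pair has $\|e_i(t)-e_j(t)\|=he^{-rt}$ with $h>0$. For small $\varepsilon$, take $T$ with equality in \eqref{eq:form}. The hypothesis forces
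\[
\varepsilon\ge he^{-rT}=h\,\big(CV(0)\big)^{-rc}\varepsilon^{2rc}.
\]
Letting $\varepsilon\to0$ gives $2rc\ge1$.
\end{proof}

If $\sigma\alpha\ge16$, then $\mu\gamma^2>g>4$ and $\lambda_{\min}(P)<\gamma/s\le\gamma/4$. For these parameters, the coefficient $\lambda_{\min}(P)$ thus fails on every admissible graph, whatever the constant $C$.

On the other hand, $s\gamma V=\|\Pi y\|^2+(g-1)\|\Pi q\|^2\ge U$. By Theorem~\ref{thm:main}, the condition \eqref{eq:form} is therefore sufficient with $c=\gamma/2$ and $C=6s\gamma$. On complete graphs, $\lambda_2=\lambda_N=N$, and the right-hand side of \eqref{eq:c} tends to $\gamma/2$ as $N\to\infty$. Hence $\gamma/2$ is the smallest valid coefficient that depends only on $\alpha$, $\beta$ and $\sigma$. It decreases with $\alpha$ and $\sigma$ and increases with $\beta$, but it always exceeds $1/2$.

\section{Numerical example}\label{sec:ex}

Consider the five-agent ring with the parameters of Simulation~I in \cite{jia}, namely $\alpha=450$, $\sigma=1.3$, $\beta=0.2$, $\varepsilon=0.1$ and $T=3$. Here $\lambda_N\approx3.618$, $\gamma\approx1.041$ and $\lambda_{\min}(P)\approx0.0413$, and the root in the proof of Theorem~\ref{thm:sharp} is $r\approx0.974$. For a unit vector $\xi\in\mathbb R^n$, choose the initial state
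\[
q_k(0)=4\sin(4\pi k/5)\,\xi,\qquad v_k(0)=-rq_k(0),\qquad k=1,\dots,5 .
\]
Then $V(0)\approx40.04$ and $U(0)\approx40.01$. The solution is $e_k(t)=e^{-rt}e_k(0)$, and the largest relative error is about $10.62\,e^{-rt}$, attained by agents $2$ and $3$. These formulas give the following times.

\begin{center}
\begin{tabular}{c|c|c}
\hline
Original bound \eqref{eq:old} & Actual formation time & Corrected bound \eqref{eq:time}\\
\hline
$0.42$ & $4.79$ & $5.25$\\
\hline
\end{tabular}
\end{center}

The original condition accepts the deadline $T=3$, although the error at that time is still about $0.57$. The corrected bound exceeds the actual formation time by about ten percent.

\section{Conclusions}\label{sec:concl}

For double integrators on a connected undirected graph with $0<\sigma<\lambda_2$, one completed square yields both the optimality of the formation law of \cite{jia} and its energy bound, with unchanged constants. The accompanying time condition is false. A short Lyapunov computation supplies a valid one, whose leading coefficient $\gamma/2$ cannot be lowered uniformly over graphs.

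\end{document}
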